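# The exact first-order error in the deterministic limit of Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Staudigl (2013) showed that the value $V^\varepsilon$ of a discounted Markov decision process with finitely many actions and step size $\varepsilon$ converges to the value $v$ of a deterministic control problem. We identify the next term. Suppose that the rescaled increments have bounded fourth moments, that their means converge faster than $\sqrt\varepsilon$, and that their covariances converge to a continuous limit. If drift and utility are of class $C_b^1$ and the discount rate exceeds the expansion rate of the flow, then $V^\varepsilon=v+\sqrt\varepsilon\,w+o(\sqrt\varepsilon)$ at every state. Here $w\ge0$ is the value of a Brownian control problem in which only deterministically optimal controls are allowed. Optimal controls need not be unique, $v$ may have kinks, and the noise may be degenerate. The expansion extends to every discount rate if $v$ is Lipschitz and Clarke regular along optimal paths. We also characterize the states where $w>0$. They form a null set, but they determine the uniform error, and they occur for an open set of planar models.

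**Keywords:** Markov decision processes, optimal control, small noise, option value

**JEL Classification Numbers:** C02, C44, C61

## 1. Introduction

A decision maker steers a Markov chain in $\mathbb R^d$ by choosing actions $A_n$ from a finite set at the dates $0,\varepsilon,2\varepsilon,\dots$. The state moves according to

$$X_{n+1}=X_n+\varepsilon f_{n+1},\qquad X_0=x, \tag{1}$$

where the law of $f_{n+1}$ depends on $(X_n,A_n)$. Utility accrues at rate $u(X_n,A_n)$ and is discounted at rate $r$. Replacing $f_{n+1}$ by its limiting mean $b$ gives a deterministic problem with dynamics $\dot y=b(y,\alpha)$. Theorem 3.1 of Staudigl (2013) says that the value $V^\varepsilon$ of the first problem tends to the value $v$ of the second.

We compute the limit of $(V^\varepsilon-v)/\sqrt\varepsilon$. Under moment and convergence conditions on the increments, the limit $w$ exists at every state when the data are $C_b^1$ and $r$ exceeds the expansion rate of the flow. The main theorem also covers piecewise smooth data and smaller discount rates, under conditions on $v$ and on the optimal paths.

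The coefficient $w$ is an option value. A decision maker who is indifferent between several deterministic plans can watch the noise before choosing among them. With nondegenerate noise, this is worth a positive multiple of $\sqrt\varepsilon$ exactly when some optimal path is at a kink of $v$ at a positive time.

The earlier results known to us give bounds on the error, or expansions under more structure.

- *Error bounds.* Gast et al. (2012) give explicit finite-horizon bounds. Square-root estimates and their Hölder versions are classical for Hamilton–Jacobi equations (Capuzzo-Dolcetta and Ishii, 1984; Bardi and Capuzzo-Dolcetta, 1997). For vanishing viscosity the order $\sqrt\varepsilon$ is attained in examples (Qian et al., 2024). It improves to $\varepsilon|\log\varepsilon|$ for uniformly convex Hamiltonians (Chaintron and Daudin, 2025; Cirant and Goffi, 2025), but a finite action set never gives such a Hamiltonian.
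- *Expansions for diffusions.* Fleming (1971) expands the value in regions of strong regularity, and Grass et al. (2015) match such expansions at indifference points. Loewen (1987) and Backhoff and Silva (2014) study the sensitivity of controlled diffusions to their coefficients.
- *A fixed number of periods.* Gast and Gaujal (2009) and Yan et al. (2024) obtain Gaussian corrections for mean field models. In our problem the number of decisions per unit of time diverges.

The form of the answer follows the envelope principle of Danskin (1967), as applied to stochastic programs by Shapiro (1991). The upper bound uses the weak convergence method of Kushner and Dupuis (2001). It also uses an idea of Gast et al. (2012), who compare the chain with the differential equation driven by the chain's own actions. The lower bound needs a separate construction, because the usual approximation by simple controls loses $o(1)$ and we can afford only $o(\sqrt\varepsilon)$.

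### 1.1 Examples

#### 1.1.1 Exit from a market

An active firm earns $\sin x$, and its state moves by $\pm\varepsilon$ with equal probabilities. An inactive firm earns nothing and its state is frozen. At $x=0$ every deterministic plan is worth zero. Our theorem gives

$$V^\varepsilon(0)=\frac{\sqrt\varepsilon}{e\sqrt{2r}}+o(\sqrt\varepsilon).$$

#### 1.1.2 A postponed choice

Suppose that the data are $C_b^1$, that $r$ is large, and that exactly two plans are optimal. Suppose also that the plans agree until a date $\tau$. To first order, the noise observed before $\tau$ changes the difference of their payoffs by $\sqrt\varepsilon$ times a centered normal variable. Then $w$ is the standard deviation of that variable divided by $\sqrt{2\pi}$.

## 2. Problem formulation

### 2.1 The discrete problem

Let $\mathcal A=\{1,\dots,m\}$, $r>0$ and $\varepsilon\in(0,1]$, and let $\mu_a^\varepsilon(\cdot|x)$ be Borel probability kernels on $\mathbb R^d$. We identify actions with the vertices of the simplex $\Delta(\mathcal A)$ and extend functions of the action linearly.

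A *strategy* $\sigma$ from $x$ is a filtered probability space with an adapted process $(X_n,A_n)$ satisfying (1), such that $f_{n+1}$ has law $\mu^\varepsilon_{A_n}(\cdot|X_n)$ given $\mathcal F_n$. It is *open-loop* if $(A_n)$ is deterministic. Put $X(t)=X_{\lfloor t/\varepsilon\rfloor}$, $\nu(t)=A_{\lfloor t/\varepsilon\rfloor}$, and

$$U^\varepsilon(x,\sigma)=E\int_0^\infty re^{-rt}u(X(t),\nu(t))\,dt,\qquad V^\varepsilon(x)=\sup_\sigma U^\varepsilon(x,\sigma).$$

By the usual contraction argument, $V^\varepsilon$ is the bounded Borel solution of the Bellman equation, and a pure Markov strategy attains it. Allowing private randomization therefore does not change the value.

#### 2.1.1 Standing hypotheses

Let $b^\varepsilon(x,a)$ and $\Sigma^\varepsilon(x,a)$ be the mean and covariance of $\mu^\varepsilon_a(\cdot|x)$. Given the limit drift $b$, put $e_\varepsilon=\sup_{x,a}|b^\varepsilon-b|$.

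**Assumption 2.1.** Each $b(\cdot,a)$ is bounded and Lipschitz. Each $u(\cdot,a)$ is bounded and Hölder continuous with exponent $\gamma\in(0,1]$.

**Assumption 2.2.** $\sup_{\varepsilon,x,a}\int|z|^4\mu_a^\varepsilon(dz|x)<\infty$.

**Assumption 2.3.** $e_\varepsilon=o(\sqrt\varepsilon)$, and $\Sigma^\varepsilon$ converges locally uniformly to a continuous function $\Sigma$.

Assumption 2.2 is weaker than the common compact support required by Staudigl. Assumption 2.3 is additional, and fixes the model at the scale $\sqrt\varepsilon$.

### 2.2 The limit problem

Let $\mathcal S$ be the set of measurable maps $\alpha:\mathbb R_+\to\Delta(\mathcal A)$, identified up to null sets. It is compact and metrizable in the weak\* topology, which is generated by

$$d_T(\alpha,\beta)=\max_a\sup_{t\le T}\Big|\int_0^t(\alpha_a-\beta_a)\,ds\Big|,\qquad T>0 .$$

For a continuous path $g$, consider

$$Y(t)=x+\int_0^tb(Y(s),\alpha(s))\,ds+g(t). \tag{2}$$

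The solution depends continuously on $(x,\alpha,g)$, uniformly on bounded intervals. For $g=0$ we call it $y_x(t,\alpha)$. Define

$$U(x,\alpha)=\int_0^\infty re^{-rt}u(y_x(t,\alpha),\alpha(t))\,dt,\qquad v(x)=\max_{\alpha\in\mathcal S}U(x,\alpha).$$

The set $\mathcal O(x)$ of maximizers is nonempty and compact, and $\mathcal O$ has a closed graph. Tails and concatenations of optimal controls are optimal.

Fix $\kappa>0$ and $C_0$ such that, for all $x,x',\alpha,t$,

$$|y_x(t,\alpha)-y_{x'}(t,\alpha)|\le C_0e^{\kappa t}|x-x'|. \tag{3}$$

Any positive Lipschitz constant of $b$ can serve as $\kappa$.

A *modulus* is a concave nondecreasing function $\omega$ with $\omega(0)=\omega(0+)=0$ and $\omega(h)\ge\min\{h,1\}$, such that the increments of $v$ and of each $u(\cdot,a)$ over a distance $h$ are at most $C\omega(h)$. By (3), one modulus is

$$\omega_*(h)=\int_0^\infty re^{-rt}\min\{1,(he^{\kappa t})^\gamma\}\,dt .$$

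As $h\to0$, it has order $h^\gamma$ if $r>\gamma\kappa$, order $h^\gamma\log(1/h)$ if $r=\gamma\kappa$, and order $h^{r/\kappa}$ if $r<\gamma\kappa$. In particular, $v$ is Lipschitz when $\gamma=1$ and $r>\kappa$.

### 2.3 The fluctuation problem

Suppose now that $u$ and $v$ are Lipschitz. Let $\mathcal D$ be the largest open set on which all $b(\cdot,a)$ and $u(\cdot,a)$ are $C^1$. We set the state derivatives $Db$ and $Du$ equal to zero off $\mathcal D$.

The function $v$ is *Clarke regular* at $y$ if, for each $z$, the one-sided directional derivative $v'(y;z)$ exists and

$$v'(y;z)=\limsup_{y'\to y,\ h\downarrow0}\frac{v(y'+hz)-v(y')}{h}.$$

Then $v'(y;\cdot)$ is the support function of a compact convex set $\partial v(y)$, which is a singleton exactly when $v$ is differentiable at $y$ (Clarke, 1983). Convex kinks are allowed.

**Definition 2.4.** A state $x$ is *smooth* if, for each $\alpha\in\mathcal O(x)$, we have $y_x(t,\alpha)\in\mathcal D$ for almost every $t$. It is *regular* if, in addition, $v$ is Clarke regular at $y_x(t,\alpha)$ for all $\alpha\in\mathcal O(x)$ and $t\ge0$.

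Both properties pass from $x$ to every point of an optimal path from $x$, by concatenation. For $C^1$ data every state is smooth.

For $\alpha\in\mathcal O(x)$ and continuous $g$, write $y=y_x(\cdot,\alpha)$ and let $Z$ solve

$$Z(t)=g(t)+\int_0^tDb(y(s),\alpha(s))Z(s)\,ds. \tag{4}$$

For regular $x$, put

$$F_T(x,\alpha,g)=\int_0^Tre^{-rt}Du(y(t),\alpha(t))\cdot Z(t)\,dt+e^{-rT}v'(y(T);Z(T)).$$

An *admissible system* at $x$ is a filtered probability space with a $d$-dimensional Brownian motion $B$ and a progressively measurable control $\alpha$ whose path lies in $\mathcal O(x)$ almost surely. Its noise is $M(t)=\int_0^t\Sigma(y,\alpha)^{1/2}dB$. Taking the supremum over admissible systems, define

$$W_T(x,z)=\sup E\,F_T(x,\alpha,z+M).$$

## 3. The main result

We begin with an a priori bound of the classical type.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, for every modulus $\omega$ there is a constant $C$ such that $\|V^\varepsilon-v\|_\infty\le C\omega(\sqrt\varepsilon+e_\varepsilon)$.*

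This contains Staudigl's theorem for $\gamma>0$. There $b^\varepsilon\to b$ only locally uniformly, but the increments are bounded. Replacing the kernels outside a large ball by point masses at $b(x,a)$ then changes the value at a given state arbitrarily little, uniformly in $\varepsilon$.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold, and let $u$ and $v$ be Lipschitz.*

*(i) At every regular state $x$, the limit $W(x,z)=\lim_{T\to\infty}W_T(x,z)$ exists, and*

$$V^\varepsilon(x+\sqrt\varepsilon z)=v(x)+\sqrt\varepsilon\,W(x,z)+o(\sqrt\varepsilon)$$

*locally uniformly in $z$. We write $w(x)=W(x,0)$.*

*(ii) For every nonempty compact set $K$ of regular states,*

$$\varepsilon^{-1/2}\sup_K\,(V^\varepsilon-v)\to\max_Kw .$$

*(iii) Suppose that $r>\kappa$, so that $v$ is automatically Lipschitz. Then every smooth state $x$ is regular, and*

$$W(x,z)=\sup E\int_0^\infty re^{-rt}Du(y(t),\alpha(t))\cdot Z(t)\,dt, \tag{5}$$

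*where the supremum is over admissible systems and $Z$ solves (4) with $g=z+M$. Moreover, (ii) holds with $|V^\varepsilon-v|$ in place of $V^\varepsilon-v$, and open-loop strategies from $x$ earn at most $v(x)+o(\sqrt\varepsilon)$.*

For $C_b^1$ data and $r>\kappa$, the expansion therefore holds everywhere, with no hypothesis on $v$ or on the optimal controls.

The next theorem determines when the correction is nonzero. For deterministic $\alpha\in\mathcal O(x)$, let $Q_t(\alpha)$ be the covariance of the Gaussian vector $Z(t)$ obtained from (4) with $g=M$. Put

$$\rho(x)=\sup\Big\{e^{-rt}\big|Q_t(\alpha)^{1/2}(q-q')\big|:\ \alpha\in\mathcal O(x),\ t>0,\ q,q'\in\partial v(y_x(t,\alpha))\Big\}.$$

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, let $x$ be regular.*

*(i) We have $w(x)\ge\rho(x)/\sqrt{2\pi}$, and $w(x)=0$ if and only if $\rho(x)=0$.*

*(ii) If $v$ is differentiable at $x$, then $w(x)=0$. If $\Sigma$ is positive definite, then $w(x)>0$ if and only if some optimal path from $x$ is at a point of nondifferentiability of $v$ at some time $t>0$.*

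*(iii) If $r>\kappa$ and $\mathcal O(x)$ has two elements, then $w(x)=\rho(x)/\sqrt{2\pi}$.*

By Rademacher's theorem, $w$ vanishes at almost every regular state. For smooth, strictly convex Hamiltonians, optimal paths leave the kinks immediately (Cannarsa and Sinestrari, 2004). Part (a) below shows that with finitely many actions they can stay on the kinks robustly. The other parts mark the limits of the results above.

**Proposition 3.4.** *Fix $r>0$. Within Assumptions 2.1–2.3, the following occur.*

*(a) There are a segment $K\subset\mathbb R^2$ and a nonempty $C_b^1$-open set of two-action data $(b,u)$ with $r>\kappa$, on which $\max_Kw>0$ for every positive definite $\Sigma$.*

*(b) For all $\kappa>0$ and $\gamma\in(0,1]$, there is a model with $V^\varepsilon(0)-v(0)\ge c\,\omega_*(\sqrt\varepsilon)$ for some $c>0$ and all small $\varepsilon$.*

*(c) For $\kappa>r$ there are $C^\infty$ data with $(V^\varepsilon(0)-v(0))/\sqrt\varepsilon\to\infty$. For $\kappa=r$ there are $C^\infty$ data for which this quotient does not tend to the right-hand side of (5).*

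*(d) There are Lipschitz data with $r>\kappa$ for which this quotient has no limit.*

The proof of Theorem 3.2 has three steps. Proposition 3.1 first reduces the problem to a finite horizon $T$, at a cost of $Ce^{-rT}\sqrt\varepsilon$. Next, limits of good strategies are admissible systems, and linearizing along them gives the upper bound. Finally, the decision maker simulates a given admissible system, with its exact law, while keeping the simulated noise close to the noise she observes. The simulated control then lies in $\mathcal O(x)$, which gives the lower bound.

## 4. Conclusion

For $C_b^1$ data and $r>\kappa$, the first-order error of the deterministic approximation is the value of breaking ties after observing the noise. It depends on the increments only through their limiting mean and covariance, and open-loop plans capture none of it.

The expansion needs stronger hypotheses than convergence does, and Proposition 3.4 shows that it fails under Staudigl's hypotheses alone. We have not determined the order of the error where $w=0$, or its behavior when optimal paths run along concave kinks.

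## 5. Proofs

We write $\|\cdot\|_T$ for the supremum norm on $[0,T]$. Constants $C$ do not depend on $\varepsilon$, on the strategy or on $T$. Constants $C_T$ may depend on $T$. Put

$$I_T(Y,\alpha)=\int_0^Tre^{-rt}u(Y(t),\alpha(t))\,dt+e^{-rT}v(Y(T)),$$

and let $J_T(x,\alpha,g)=I_T(Y,\alpha)$ when $Y$ solves (2). Clearly $J_T(x+z,\alpha,g)=J_T(x,\alpha,z+g)$. Gronwall's inequality and dynamic programming give

$$|J_T(x,\alpha,g)-J_T(x,\alpha,g')|\le C_T\,\omega(\|g-g'\|_T), \tag{6}$$

$$T\mapsto J_T(x,\alpha,0)\ \text{ is nonincreasing, from } v(x) \text{ to } U(x,\alpha). \tag{7}$$

Iterating the Bellman equation $\lfloor T/\varepsilon\rfloor$ times gives

$$\Big|V^\varepsilon(x)-\sup_\sigma E\,I_T(X,\nu)\Big|\le e^{-rT}\|V^\varepsilon-v\|_\infty+C\varepsilon. \tag{8}$$

For each single strategy, the same right-hand side bounds $U^\varepsilon(x,\sigma)-E\,I_T(X,\nu)$ from above.

### 5.1 Convergence of interpolated processes

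Let $M^\varepsilon$ be the linear interpolation of the martingale

$$M^\varepsilon(n\varepsilon)=\sqrt\varepsilon\sum_{k<n}\big(f_{k+1}-b^\varepsilon(X_k,A_k)\big).$$

By Burkholder's inequality and Assumption 2.2,

$$E|M^\varepsilon(t)-M^\varepsilon(s)|^4\le C|t-s|^2. \tag{9}$$

We turn mixed controls into actions by sum-up rounding (Sager et al., 2012). The *rounding* of $\alpha$ takes $A_n$ to be the first maximizer over $a$ of

$$\int_0^{(n+1)\varepsilon}\alpha_a\,dt-\varepsilon\,\#\{k<n:A_k=a\}.$$

These numbers sum to $\varepsilon$, so the largest is positive. By induction, the deficits $\int_0^{n\varepsilon}(\alpha_a-\nu_a)\,dt$ are at least $-\varepsilon$. They sum to zero, and hence $d_T(\alpha,\nu)\le m\varepsilon$ for all $T$. Note that $A_n$ depends only on $\alpha|_{[0,(n+1)\varepsilon]}$.

**Lemma 5.1.** *Let Assumptions 2.1 and 2.2 hold. Take a strategy from $x$ and a random control $\alpha$, not necessarily adapted, with $d_T(\alpha,\nu)\le m\varepsilon$. Let $Y$ solve (2) with $g=\sqrt\varepsilon M^\varepsilon$. Then*

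$$E\|X-Y\|_T\le C_T(\varepsilon^{3/4}+e_\varepsilon),$$

$$E\big|I_T(X,\nu)-J_T(x,\alpha,\sqrt\varepsilon M^\varepsilon)\big|\le C_T\,\omega(\varepsilon^{3/4}+e_\varepsilon).$$

*Proof.* On $[0,T]$, the path $X$ differs from $x+\int_0^\cdot b(X,\nu)\,ds+\sqrt\varepsilon M^\varepsilon$ by at most

$$Te_\varepsilon+C\varepsilon+\varepsilon\max_{n\le T/\varepsilon+1}|f_n|.$$

By Assumption 2.2, the last term has mean at most $C_T\varepsilon^{3/4}$.

The total variation $L$ of $X$ on $[0,T]$ satisfies $EL\le C_T$. For bounded Lipschitz $\phi(\cdot,a)$, integration by parts gives

$$\sup_{t\le T}\Big|\int_0^t[\phi(X,\nu)-\phi(X,\alpha)]\,ds\Big|\le C_T\,\varepsilon\big(\|\phi\|_\infty+L\operatorname{Lip}\phi\big).$$

The same bound holds with the weight $re^{-rs}$ inside the integral. Taking $\phi=b$ and using Gronwall's inequality proves the first claim.

Next take $\phi(x,a)=\inf_y\{u(y,a)+C|x-y|\,\omega(\varepsilon)/\varepsilon\}$. By concavity of $\omega$, this function is within $C\omega(\varepsilon)$ of $u$. Hence $E|I_T(X,\nu)-I_T(X,\alpha)|\le C_T\omega(\varepsilon)$. The first claim and Jensen's inequality now give the second. ∎

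*Proof of Proposition 3.1.* For an arbitrary strategy, apply Lemma 5.1 with $\alpha=\nu$ and $T=1$. By (6), (7), (9) and Jensen's inequality,

$$E\,I_1(X,\nu)\le v(x)+C\omega(\sqrt\varepsilon+e_\varepsilon).$$

For the rounding of some $\alpha\in\mathcal O(x)$, the same estimates give $E\,I_1(X,\nu)\ge v(x)-C\omega(\sqrt\varepsilon+e_\varepsilon)$. Thus (8) yields

$$(1-e^{-r})\|V^\varepsilon-v\|_\infty\le C\omega(\sqrt\varepsilon+e_\varepsilon).\qquad∎$$

From here to the end of Section 5.4, the hypotheses of Theorem 3.2 hold and $\omega(h)=h$. The errors in Lemma 5.1 are then $o(\sqrt\varepsilon)$, and the right-hand side of (8) is at most $Ce^{-rT}\sqrt\varepsilon+C\varepsilon$. Limits in $\varepsilon$ are taken along arbitrary sequences tending to zero.

**Lemma 5.2.** *Take strategies from states $x_\varepsilon\to x$, with action processes $\nu^\varepsilon$. Put $\Lambda_t(\alpha)=\int_0^t\Sigma(y_x(s,\alpha),\alpha(s))\,ds$. If random controls $\alpha^\varepsilon$ satisfy $d_T(\alpha^\varepsilon,\nu^\varepsilon)\le m\varepsilon$, then*

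$$E\sup_{t\le T}\Big|\int_0^t\Sigma^\varepsilon(X,\nu^\varepsilon)\,ds-\Lambda_t(\alpha^\varepsilon)\Big|\to0. \tag{10}$$

*The pairs $(\nu^\varepsilon,M^\varepsilon)$ are tight in $\mathcal S\times C(\mathbb R_+;\mathbb R^d)$. Each limit $(\alpha,M)$ can be realized with $\alpha$ progressively measurable and $M=\int_0^\cdot\Sigma(y_x(s,\alpha),\alpha(s))^{1/2}dB$ for a Brownian motion $B$.*

*Proof.* Lemma 5.1 and (9) give $E\|X-y_x(\cdot,\nu^\varepsilon)\|_T\to0$. The paths $y_x(\cdot,\nu^\varepsilon)$ stay in a fixed compact set up to time $T$, and the $\Sigma^\varepsilon$ are uniformly bounded. Assumption 2.3 therefore gives (10) when $\alpha^\varepsilon=\nu^\varepsilon$. By compactness, $\alpha\mapsto\Lambda(\alpha)|_{[0,T]}$ is uniformly continuous for $d_T$, which gives the general case.

Tightness follows from (9) and compactness of $\mathcal S$. On the time grid, $M^\varepsilon$ and $M^\varepsilon(M^\varepsilon)^\top-\int_0^\cdot\Sigma^\varepsilon(X,\nu^\varepsilon)\,ds$ are martingales. By (9) they are bounded in $L^2$ on bounded intervals. Passing to the limit with (10), we find that $M$ and $MM^\top-\Lambda(\alpha)$ are martingales in the filtration generated by $M$ and $\int_0^\cdot\alpha\,ds$.

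The left derivative of $\int_0^\cdot\alpha\,ds$ provides a progressively measurable version of $\alpha$. On an extension of the space, a continuous martingale with covariation $\int\Sigma_s\,ds$ equals $\int\Sigma_s^{1/2}dB$ for some Brownian motion $B$ (Ikeda and Watanabe, 1989, Theorem II.7.1′). ∎

### 5.2 Implementing an admissible system

The next lemma is a converse to Lemma 5.2 that leaves the law of the control unchanged. Its first step completes a random covariance to a constant one, a familiar device in martingale limit theory (see Bolthausen, 1982).

**Lemma 5.3.** *Fix an admissible system at $x$, states $x_\varepsilon\to x$, and $\delta\in(0,1)$. There are strategies from $x_\varepsilon$ whose probability spaces carry a copy of $(\alpha,M)$, such that the actions are the rounding of $\alpha$ and, for every $T$,*

$$\limsup_{\varepsilon\to0}E\|M^\varepsilon-M\|_T\le C_T\,\delta^{1/4}.$$

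*The constant $C_T$ does not depend on $\delta$.*

*Proof.* Let $\varepsilon\le\delta$, $\ell=\lceil\delta/\varepsilon\rceil$ and $t_k=k\ell\varepsilon$. In the admissible system put

$$H_k=(\alpha,M)|_{[0,t_k]},\qquad \xi_k=M(t_{k+1})-M(t_k),\qquad S_k=\Lambda_{t_{k+1}}(\alpha)-\Lambda_{t_k}(\alpha).$$

Both $\xi_k$ and $S_k$ are functions of $H_{k+1}$, and $S_k\le cI$ with $c=2\delta(1+\sup\|\Sigma\|)$.

*Step 1: completing the covariance.* Let $\eta_k$ be a standard normal vector independent of the system, and set

$$\hat R_k=\xi_k+(cI-S_k)^{1/2}\eta_k.$$

The complex exponential martingale gives $E[\exp(i\zeta\cdot\xi_k+\tfrac12\zeta^\top S_k\zeta)\,|\,H_k]=1$ for all $\zeta\in\mathbb R^d$. Hence $\hat R_k$ has law $\mathcal N(0,cI)$ and is independent of $H_k$. Let $\pi_k$ be a regular conditional law of $(H_{k+1},\eta_k)$ given $(H_k,\hat R_k)$.

*Step 2: the strategy.* The decision maker keeps a simulated history $H_k$ and a vector $R_k$. She starts from the trivial history and a draw $R_0\sim\mathcal N(0,cI)$. From date $t_k$ she proceeds as follows.

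1. She draws $(H_{k+1},\eta_k)$ from $\pi_k(\cdot\,|\,H_k,R_k)$. We include this draw in $\mathcal F_{k\ell}$.
2. She plays the rounding of the simulated control on $[t_k,t_{k+1})$, which is determined by $H_{k+1}$. She observes $\xi_k'=M^\varepsilon(t_{k+1})-M^\varepsilon(t_k)$.
3. She draws $G_k$ so that, given $\mathcal F_{k\ell}$, the pair $(\xi_k',G_k)$ is an $L^1$-optimal coupling of the conditional law of $\xi'_k$ with $\mathcal N(0,S_k)$.
4. She sets $R_{k+1}=(cI-S_k)^{1/2}\eta_k+G_k$.

Optimal couplings can be selected measurably in their marginals (Villani, 2009, Corollary 5.22). In the third operation, $G_k$ is drawn from the disintegration of that coupling at the observed $\xi_k'$. Every draw uses only the past and fresh randomness, so this defines a strategy.

*Step 3: the simulation is exact.* We show by induction that $(H_k,R_k)$ has the law of $(H_k,\hat R_k)$ in Step 1. This is true for $k=0$. If it holds for $k$, then $(H_k,R_k,H_{k+1},\eta_k)$ has the joint law of Step 1. In particular, $H_{k+1}$ has the right law and extends $H_k$, the vector $\eta_k$ is standard normal and independent of $H_{k+1}$, and

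$$R_k=\xi_k+(cI-S_k)^{1/2}\eta_k. \tag{11}$$

Given $(H_{k+1},\eta_k)$, the law of $G_k$ is $\mathcal N(0,S_k)$. So, given $H_{k+1}$, the law of $R_{k+1}$ is $\mathcal N(0,cI)$. This completes the induction, and the histories define a copy of $(\alpha,M)$.

By (11), $R_{k+1}-R_k=G_k-\xi_k$. Therefore

$$M^\varepsilon(t_k)-M(t_k)=R_k-R_0+\sum_{j<k}(\xi_j'-G_j). \tag{12}$$

*Step 4: the coupling errors vanish.* Fix $k$ and $\zeta$. For the increment $D_n$ of $M^\varepsilon$ over period $n$, Taylor's formula and Assumption 2.2 give, uniformly,

$$E\big[\exp\big(i\zeta\cdot D_n+\tfrac\varepsilon2\zeta^\top\Sigma^\varepsilon(X_n,A_n)\zeta\big)\,\big|\,\mathcal F_n\big]=1+O(\varepsilon^{3/2}).$$

Products of these exponentials over at most $\ell$ periods are uniformly bounded. With $S_k'=\int_{t_k}^{t_{k+1}}\Sigma^\varepsilon(X,\nu)\,dt$, telescoping gives

$$E\big[\exp\big(i\zeta\cdot\xi'_k+\tfrac12\zeta^\top S'_k\zeta\big)\,\big|\,\mathcal F_{k\ell}\big]=1+O(\sqrt\varepsilon).$$

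By (10), $E|S_k'-S_k|\to0$. Since $S_k$ is $\mathcal F_{k\ell}$-measurable, it follows that

$$E[e^{i\zeta\cdot\xi'_k}\,|\,\mathcal F_{k\ell}]-e^{-\zeta^\top S_k\zeta/2}\to0\quad\text{in }L^1 .$$

The conditional laws of $\xi'_k$ and $G_k$ have second moments bounded by a constant. Such laws form a compact set for the Kantorovich distance. On that set, the metric $\int|\hat\mu-\hat\mu'|e^{-|\zeta|^2}d\zeta$ on characteristic functions is continuous, and hence uniformly equivalent to the Kantorovich distance. By dominated convergence, $E|\xi_k'-G_k|\to0$.

*Step 5: conclusion.* At most $T/\delta+1$ blocks meet $[0,T]$. The fourth moments of $R_k$, and of the oscillations of $M$ and $M^\varepsilon$ over one block, are at most $C\delta^2$. The maximum of these variables over all such blocks therefore has mean at most $C_T\delta^{1/4}$. Now use (12) and Step 4. ∎

### 5.3 Convergence of values

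**Lemma 5.4.** *Let $x$ be smooth. Let $x_j\to x$, $\alpha_j\to\alpha\in\mathcal O(x)$, $h_j\to0^+$, and let continuous paths $g_j$ converge to $g$ uniformly on $[0,T]$. Put $y_j=y_{x_j}(\cdot,\alpha_j)$, and let $Y_j$ solve (2) for $(x_j,\alpha_j,h_jg_j)$. Then $(Y_j-y_j)/h_j$ converges uniformly to the solution $Z$ of (4), and*

$$\frac1{h_j}\int_0^Tre^{-rt}[u(Y_j,\alpha_j)-u(y_j,\alpha_j)]\,dt\to\int_0^Tre^{-rt}Du(y,\alpha)\cdot Z\,dt.$$

*If $x$ is regular, then*

$$\limsup_j\frac{J_T(x_j,\alpha_j,h_jg_j)-J_T(x_j,\alpha_j,0)}{h_j}\le F_T(x,\alpha,g),$$

*and the quotient converges to $F_T(x,\alpha,g)$ when $(x_j,\alpha_j)=(x,\alpha)$ for all $j$.*

*Proof.* By Gronwall's inequality, the paths $Z_j=(Y_j-y_j)/h_j$ are uniformly bounded, and so the paths $Z_j-g_j$ are equi-Lipschitz. Let $Z$ be a uniform limit of a subsequence. We also have $y_j\to y$ uniformly.

At each time with $y(t)\in\mathcal D$, and so at almost every time,

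$$\frac{b(Y_j(t),a)-b(y_j(t),a)}{h_j}\to Db(y(t),a)Z(t).$$

The quotients are bounded, so they converge in $L^1[0,T]$. We may therefore integrate them against the weak\* convergent weights $\alpha_{j,a}$ and pass to the limit. Thus $Z$ solves (4), and by uniqueness the whole sequence converges.

The same argument applies to $u$. For the terminal term, use the Lipschitz property of $v$ and its Clarke regularity at $y(T)$. ∎

*Proof of Theorem 3.2.* Let $x$ be regular and $z_\varepsilon\to z$.

*Upper bound.* Let $x_\varepsilon\to x$. Take strategies $\sigma_\varepsilon$ from $x_\varepsilon+\sqrt\varepsilon z_\varepsilon$ for which

$$q_\varepsilon=\varepsilon^{-1/2}\big[U^\varepsilon(x_\varepsilon+\sqrt\varepsilon z_\varepsilon,\sigma_\varepsilon)-v(x_\varepsilon)\big]$$

is bounded below. By Proposition 3.1, optimal strategies have this property. Pass to a subsequence along which $q_\varepsilon$ tends to its upper limit and $(\nu^\varepsilon,M^\varepsilon)\Rightarrow(\alpha,M)$.

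Lemma 5.1 and the one-strategy form of (8) give $v(x)\le EJ_T(x,\alpha,0)$ for every $T$. By (7), $\alpha\in\mathcal O(x)$ almost surely. So, by Lemma 5.2, the limit is an admissible system.

Since $J_T(x_\varepsilon,\nu^\varepsilon,0)\le v(x_\varepsilon)$, the same estimates give

$$q_\varepsilon\le E\,\frac{J_T(x_\varepsilon,\nu^\varepsilon,\sqrt\varepsilon(z_\varepsilon+M^\varepsilon))-J_T(x_\varepsilon,\nu^\varepsilon,0)}{\sqrt\varepsilon}+Ce^{-rT}+o(1).$$

The quotients are uniformly integrable by (6) and (9). Skorokhod's representation, Lemma 5.4 and Fatou's lemma yield

$$\limsup q_\varepsilon\le EF_T(x,\alpha,z+M)+Ce^{-rT}\le W_T(x,z)+Ce^{-rT}. \tag{13}$$

*Lower bound.* Take any admissible system, and use the strategies of Lemma 5.3 from $x+\sqrt\varepsilon z_\varepsilon$. By (8), Lemma 5.1 and (6),

$$V^\varepsilon(x+\sqrt\varepsilon z_\varepsilon)\ge EJ_T(x,\alpha,\sqrt\varepsilon(z+M))-\sqrt\varepsilon\,\big(Ce^{-rT}+C_T\delta^{1/4}+o(1)\big).$$

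The law of $(\alpha,M)$ does not depend on $\varepsilon$, and $J_T(x,\alpha,0)=v(x)$ almost surely. Apply Lemma 5.4 and dominated convergence, let $\delta\to0$, and take the supremum over systems. This gives

$$\liminf\varepsilon^{-1/2}\big[V^\varepsilon(x+\sqrt\varepsilon z_\varepsilon)-v(x)\big]\ge W_T(x,z)-Ce^{-rT}. \tag{14}$$

*Parts (i) and (ii).* Use (13) with optimal strategies and $x_\varepsilon=x$, and let $T\to\infty$ in (13) and (14). The rescaled error and $W_T(x,z)$ then converge to the same finite limit. As the sequence $z_\varepsilon\to z$ was arbitrary, the convergence is locally uniform in $z$. This proves (i).

By (i), the lower limit in (ii) is at least $\sup_Kw$. Now apply (13) to a convergent subsequence of near-maximizers $x_\varepsilon\in K$. It bounds the upper limit by $w(x)$ for some $x\in K$. This proves (ii).

*Part (iii).* Let $r>\kappa$ and let $x$ be smooth. For $\alpha\in\mathcal O(x)$, let $\Phi$ solve $\dot\Phi=Db(y,\alpha)\Phi$ with $\Phi(0)=I$. Applying (3) and the first part of Lemma 5.4 at the smooth state $y(s)$ gives

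$$\|\Phi(t)\Phi(s)^{-1}\|\le C_0e^{\kappa(t-s)},\qquad s\le t.$$

We may thus define

$$p^\alpha=\int_0^\infty re^{-rt}\Phi(t)^\top Du(y(t),\alpha(t))\,dt .$$

Let $x_j\to x$, $h_j\to0^+$ and $\alpha_j\to\alpha$. Then

$$\frac{U(x_j+h_jz,\alpha_j)-U(x_j,\alpha_j)}{h_j}\to p^\alpha\cdot z,$$

because Lemma 5.4 handles $[0,T]$ and (3) bounds the remainder by $C|z|e^{-(r-\kappa)T}$.

Choosing $\alpha_j\in\mathcal O(x_j+h_jz)$ and passing to subsequences bounds Clarke's upper derivative of $v$ above by $\sup_{\alpha\in\mathcal O(x)}p^\alpha\cdot z$. Choosing $(x_j,\alpha_j)=(x,\alpha)$ bounds the lower directional derivative below by the same number. So $v$ is Clarke regular at every smooth state, with

$$\partial v(x)=\overline{\operatorname{conv}}\,\{p^\alpha:\alpha\in\mathcal O(x)\}. \tag{15}$$

Since smoothness passes along optimal paths, smooth states are regular.

In any admissible system,

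$$Z(t)=\Phi(t)z+\sum_{k=0}^{\lfloor t\rfloor}\Phi(t)\Phi(k)^{-1}\int_k^{(k+1)\wedge t}\Phi(k)\Phi(s)^{-1}dM(s).$$

The integrands are adapted and uniformly bounded, so $E|Z(t)|\le C(1+|z|)e^{\kappa t}$. Hence $EF_T$ converges to the expectation in (5), uniformly over systems. This proves (5).

For open-loop strategies from $x$, the limit control in (13) is deterministic. Then $EZ(t)=0$ and $EF_T\le Ce^{-(r-\kappa)T}$, so $\limsup q_\varepsilon\le0$.

Finally, let $x_\varepsilon\to x$ in $K$, and play the rounding of some $\alpha_\varepsilon\in\mathcal O(x_\varepsilon)$. Along a subsequence, $\alpha_\varepsilon\to\alpha\in\mathcal O(x)$ and $M^\varepsilon\Rightarrow M$, and again $EZ(t)=0$. Since $J_T(x_\varepsilon,\alpha_\varepsilon,0)=v(x_\varepsilon)$, Lemmas 5.1 and 5.4 and (8) give

$$\liminf\varepsilon^{-1/2}\big(V^\varepsilon-v\big)(x_\varepsilon)\ge-Ce^{-rT}\big(1+E|Z(T)|\big).$$

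The right-hand side tends to zero as $T\to\infty$. So the negative part of $V^\varepsilon-v$ is $o(\sqrt\varepsilon)$ uniformly on $K$, and (ii) holds with absolute values. ∎

### 5.4 The sign of the correction

*Proof of Theorem 3.3.* With $\Phi$ as above, put

$$\psi=\Phi^{-1}\Sigma(y,\alpha)^{1/2},\qquad N(t)=\int_0^t\psi\,dB,\qquad \Gamma_t=\int_0^t\psi\psi^\top ds .$$

For $z=0$ we have $Z=\Phi N$. For deterministic controls, $Q_t=\Phi(t)\Gamma_t\Phi(t)^\top$. Define the compact convex sets

$$P_t(\alpha)=\int_0^tre^{-rs}\Phi(s)^\top Du(y,\alpha)\,ds+e^{-rt}\Phi(t)^\top\partial v(y(t)).$$

The set $P_t(\alpha)$ depends only on $\alpha|_{[0,t]}$. The number $\rho(x)$ is the supremum, over $\alpha$ and $t$, of its diameter in the seminorm $|\Gamma_t^{1/2}\cdot|$. We need three facts.

First, *$P_t(\alpha)$ decreases in $t$.* Its support function is $z\mapsto F_t(x,\alpha,z)$. By Lemma 5.4, this is the directional derivative of $J_t(\cdot,\alpha,0)$ at $x$. By (7), the functions $J_t(\cdot,\alpha,0)$ decrease in $t$ and agree at $x$.

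Second, for $t<T$,

$$P_t(\alpha)=\overline{\operatorname{conv}}\bigcup\big\{P_T(\beta):\beta\in\mathcal O(x),\ \beta=\alpha\text{ on }[0,t]\big\}. \tag{16}$$

The inclusion $\supset$ follows from the first fact. For the converse, put $\bar y=y(t)$, fix $z$, and take $\beta_h\in\mathcal O(\bar y+hz)$. Then

$$v(\bar y+hz)-v(\bar y)\le J_{T-t}(\bar y,\beta_h,hz)-J_{T-t}(\bar y,\beta_h,0).$$

Lemma 5.4 gives $v'(\bar y;z)\le F_{T-t}(\bar y,\bar\beta,z)$ for a limit point $\bar\beta\in\mathcal O(\bar y)$. Concatenating $\alpha|_{[0,t]}$ with $\bar\beta$ gives the required inequality between support functions.

Third, since $N$ is a martingale, every admissible system satisfies

$$EF_T(x,\alpha,M)=E\max_{p\in P_T(\alpha)}p\cdot N(T). \tag{17}$$

*The lower bound in (i).* Let $\beta,\beta'\in\mathcal O(x)$ agree on $[0,t]$, where $t<T$. Let $p\in P_T(\beta)$ and $p'\in P_T(\beta')$. Follow the common control until time $t$. Then continue with $\beta$ if $(p-p')\cdot N(t)>0$, and with $\beta'$ otherwise. This system is admissible. By (17) and the martingale property,

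$$W_T(x,0)\ge E\max\{p\cdot N(t),\,p'\cdot N(t)\}=\frac{|\Gamma_t^{1/2}(p-p')|}{\sqrt{2\pi}}.$$

Taking a closed convex hull does not change a diameter. By (16), $\sqrt{2\pi}\,W_T(x,0)$ is therefore at least the diameter of $P_t(\alpha)$, for every $\alpha\in\mathcal O(x)$. Letting $T\to\infty$ gives $w(x)\ge\rho(x)/\sqrt{2\pi}$.

*The case $\rho(x)=0$.* Fix an admissible system, and let $\hat p$ be a measurable maximizer in (17). It is bounded, and it lies in $P_t(\alpha)$ for each $t\le T$. The map $p\mapsto\Gamma_tp$ is constant on $P_t(\alpha)$, so

$$\zeta\cdot\Gamma_t\hat p=F_t(x,\alpha,\Gamma_t\zeta)\qquad\text{for all }\zeta.$$

Hence $\Gamma_t\hat p$ is $\mathcal F_t$-measurable.

Put $s_k=kT/n$. Let $\psi_k$ be the average of $\psi$ over $[s_{k-1},s_k]$, with $\psi_0=0$. The range of $\psi_k$ lies in the range of $\Gamma_{s_k}$. Writing $\Gamma^+$ for the pseudoinverse, we see that $\psi_k^\top\hat p=\psi_k^\top\Gamma_{s_k}^+\Gamma_{s_k}\hat p$ is $\mathcal F_{s_k}$-measurable. Therefore

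$$E\Big[\hat p\cdot\sum_{k<n}\psi_k\big(B(s_{k+1})-B(s_k)\big)\Big]=0.$$

The lagged averages converge to $\psi$ in $L^2(dt\otimes dP)$, so the sum converges to $N(T)$ in $L^2$. Thus (17) vanishes for every system and every $T$, and $w(x)=0$. This proves (i).

*Part (ii).* If $v$ is differentiable at $x$, then $P_0=\partial v(x)$ is a singleton. So is every $P_t(\alpha)$, and $\rho(x)=0$. If $\Sigma$ is positive definite, then so is $Q_t(\alpha)$ for $t>0$, and the second claim follows from (i).

*Part (iii).* Let $\mathcal O(x)=\{\beta,\beta'\}$, and let $[0,\tau]$ be the longest initial interval on which the two controls agree. By (15), both sets $P_t$ equal the segment $[p^\beta,p^{\beta'}]$ for $t\le\tau$. For $t>\tau$ they are its two endpoints. Hence $\rho(x)=|\Gamma_\tau^{1/2}(p^\beta-p^{\beta'})|$.

For $T>t>\tau$, the maximizer $\hat p$ in (17) is $\mathcal F_t$-measurable, so $E[\hat p\cdot N(T)]=E[\hat p\cdot N(t)]$. Letting $t\downarrow\tau$ gives

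$$E[\hat p\cdot N(T)]\le E\max\{p^\beta\cdot N(\tau),\,p^{\beta'}\cdot N(\tau)\}=\rho(x)/\sqrt{2\pi}.$$

Together with (i), this proves (iii). ∎

### 5.5 The examples

*The exit problem.* Here $b=0$, so we may take $\kappa<r$, and $\mathcal O(0)=\mathcal S$. Let $\alpha_1$ be the weight on being active. Problem (5) maximizes $E\int_0^\infty re^{-rt}\alpha_1Z\,dt$ subject to $dZ=\sqrt{\alpha_1}\,dB$. With $c=\sqrt{2r}$, put

$$\phi(z)=z+c^{-1}e^{-cz-1}\quad(z\ge-1/c),\qquad \phi(z)=0\quad(z<-1/c).$$

This function has a Lipschitz derivative and satisfies $r\phi=\max\{0,\,rz+\phi''/2\}$ away from $-1/c$. By Itô's formula, no system earns more than $\phi(z)$. Staying active until $Z\le-1/c$, and stopping then, attains this value. Hence $w(0)=\phi(0)=1/(ec)$.

*Proof of Proposition 3.4.* (a) Write $x=(s,\xi)$, label the actions $a=\pm1$, and set

$$b=(1,a),\qquad u=\lambda a\chi_0(s)+\chi_1(s)\varphi(\xi),\qquad K=\{-1\}\times[-2,2].$$

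The functions $\chi_0,\chi_1,\varphi$ are smooth with compact support, and satisfy:

- $\chi_0=1$ on $[-1,-\frac12]$ and $\chi_0=0$ on $[0,\infty)$;
- $\chi_1>0$ on $(1,2)$ and $\chi_1=0$ elsewhere;
- $\varphi(\xi)=\xi^2$ on $[-6,6]$.

Paths from $K$ satisfy $|\xi|\le5$ while $s\le2$. An optimal path must therefore increase $|\xi|$ at unit speed for $0\le s\le2$. So the second coordinate $p_2^\alpha=\int re^{-rt}\chi_1(s)\,2\xi\,dt$ of $p^\alpha$ is nonzero for every optimal control from $K$. It is positive at the upper end of $K$ and negative at the lower end.

Now consider data within $\eta<\frac12\min\{r,1\}$ of these in $C_b^1$. We may take $\kappa=\eta$. By dominated convergence, $U(x,\alpha)$ and $p^\alpha$ are jointly continuous in the data, the state and the control. By compactness of $K\times\mathcal S$, the properties of $p_2^\alpha$ just listed persist for small $\eta$. The two sets

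$$\{x\in K:\ \pm p_2^\alpha\ge0\text{ for some }\alpha\in\mathcal O(x)\}$$

are closed and nonempty, and they cover $K$. They therefore share a point $x^*$, which has two optimal controls with different vectors $p^\alpha$.

Suppose that a control from $K$ gives total weight $\theta>0$ to the action $-1$ during $[0,\frac14]$. Replace it by $+1$ on that interval. The path moves by at most $3\theta e^{\eta t}$, and its first coordinate moves by at most $\eta\theta(2+3te^{\eta t})$. The payoff therefore increases by at least

$$\big[2re^{-r/4}(\lambda-\eta)-C(1+\lambda\eta)\big]\theta,$$

where $C$ does not depend on $\lambda$ or $\eta$. This is positive if we first choose $\lambda$ large and then $\eta$ small.

So all optimal controls from $x^*$ agree on $[0,\frac14]$. By (15), $P_{1/4}$ is not a singleton, and Theorem 3.3 gives $w(x^*)>0$.

(b) and (c). Take $d=m=1$. Let $b$ be smooth and bounded, with $0\le b'\le\kappa$ and $b(x)=\kappa x$ on $[-1,1]$. Let $f_{n+1}=b(X_n)+\kappa\zeta_{n+1}$, with independent fair signs $\zeta_n$, and start at $0$. Once in $[1,\infty)$, the chain stays there. Up to and including its exit from $(-1,1)$,

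$$X_n=\sqrt\varepsilon(1+\kappa\varepsilon)^nL_n,\qquad L_n=\kappa\sqrt\varepsilon\sum_{k=1}^n(1+\kappa\varepsilon)^{-k}\zeta_k .$$

The variances of $L_n$ are at most $\kappa/2$. For $n_0=\lfloor1/\varepsilon\rfloor$, the variable $L_{n_0}$ has a nondegenerate normal limit. By Kolmogorov's inequality, exit before $n_0$ has probability $O(\varepsilon)$, and the event $\sup_{n\ge n_0}|L_n-L_{n_0}|\le\sqrt\kappa$ has probability at least $\frac12$. That event is independent of $\{L_{n_0}\ge1+\sqrt\kappa\}$. Hence, for small $\varepsilon$ and with probability bounded away from zero,

$$X(t)\ge\min\{1,\sqrt\varepsilon(1+\kappa\varepsilon)^{\lfloor t/\varepsilon\rfloor}\}\ge\min\{1,\tfrac12\sqrt\varepsilon e^{\kappa t}\}\qquad\text{for all }t\ge1 .$$

For $u=\min\{1,|x|^\gamma\}$ we have $v(0)=0$, and this proves (b).

For (c), take a smooth $u\ge0$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. Then $v(0)=0$ and the right-hand side of (5) is zero, while $V^\varepsilon(0)\ge c\,\varepsilon^{r/(2\kappa)}$.

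(d) Take $d=m=1$, $b=0$ and fair increments $f=\pm1$. Let $u$ be bounded and Lipschitz, with $u(x)=|x|\cos\log|x|$ near $0$. Then $v(0)=0$ and $V^\varepsilon(0)=Eu(X(\tau))$, where $\tau$ is an independent exponential time of rate $r$.

The variables $X(\tau)/\sqrt\varepsilon$ are bounded in $L^2$ and converge in law to $B(\tau)$. They therefore converge in the Kantorovich distance. The variable $|B(\tau)|$ is exponential with rate $c=\sqrt{2r}$. Since the functions $u(\sqrt\varepsilon\,\cdot)/\sqrt\varepsilon$ are equi-Lipschitz,

$$\frac{V^\varepsilon(0)}{\sqrt\varepsilon}=\operatorname{Re}\Big[\varepsilon^{i/2}c^{-1-i}\int_0^\infty s^{1+i}e^{-s}ds\Big]+o(1).$$

The integral is a value of the gamma function and so is nonzero. The quotient therefore has no limit. ∎
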